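# AN ADDITIVE LAW FOR THE MINIMAX RISK IN FIXED DESIGN REGRESSION MODELS WITH m–DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study fixed design regression when the order in which the design points are observed can be chosen. Let the regression function range over any convex class bounded by one. Let the errors be $m$-dependent and centered, with $p$-th absolute moments at most one for some $p>2$. We prove that for most run orders, and for all $m$ at once, the minimax mean squared error at the design points is at most a constant times $R_{\rm ind}+m/n$, where $R_{\rm ind}$ is the minimax risk under independent errors. The error law need not be stationary and may be chosen after the order. If the class contains the constants in $[0,1]$, no order gives a better rate. For $p=2$ the upper bound holds with a polylogarithmic factor. For $m$-END errors the law fails: for some convex classes no run order gives mean consistency, although $R_{\rm ind}+m/n\to0$. An additive bound still holds under $m$-END errors for weighted estimators whose absolute weights have bounded sum, and we apply it to the nearest neighbor estimator.

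*Mathematics subject classification (2020):* 62G08, 62C20, 62K05, 60E15.

*Keywords and phrases:* $m$-dependent errors, $m$-END errors, fixed design regression, run order, minimax risk, nearest neighbor estimator.

## 1. Introduction

We begin with two notions of local dependence.

DEFINITION 1.1. Random variables $X_1,\dots,X_n$ are *extended negatively dependent* (END) with constant $M$ if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_i\{X_i>x_i\}\Big)\le M\prod_iP(X_i>x_i),\qquad P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le M\prod_iP(X_i\le x_i).$$
They are *$m$-END* with constant $M$ if this holds for every $m$-separated subfamily, that is, every subfamily whose indices differ pairwise by at least $m$.

DEFINITION 1.2. Let $\beta(m)$ be the maximum over $k$ of the total variation distance between the joint law of $(X_i)_{i\le k}$ and $(X_i)_{i\ge k+m}$ and the product of their laws. The variables are *$m$-dependent* if $\beta(m)=0$. Thus $m=1$ means independence.

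END variables are due to Liu (2009), and $m$-END variables to Wang et al. (2016). An $m$-dependent sequence has independent $m$-separated subfamilies, so it is $m$-END with $M=1$.

Let $z_1,\dots,z_n$ be design points in an arbitrary set. A *run order* is a permutation $\pi$ of $\{1,\dots,n\}$, where $\pi(j)$ is the time at which $z_j$ is observed. The fixed design regression model is
$$Y_j=g(z_j)+\varepsilon_{\pi(j)},\qquad j=1,\dots,n, \tag{1.1}$$
with errors indexed by time. The weighted estimator studied by Georgiev (1988) is
$$g_n(x)=\sum_{j=1}^nW_{nj}(x)Y_j. \tag{1.2}$$
Xu et al. (2018) studied its mean consistency under $m$-END errors. Their argument splits the errors into $m$ subsequences, which multiplies the variance bound by $m$. This leaves open how much accuracy local dependence really costs, and whether the design can reduce that cost.

Earlier answers depend on the kind of design. For an equispaced design observed from left to right, Hall and Hart (1990) showed that long-range dependence slows the optimal rate. For random designs with errors independent of the design points, Yang (2001) showed that the minimax rate is the worse of two rates, one determined by the class and one by the dependence. Csörgő and Mielniczuk (1999) found a related dichotomy for kernel estimators. For repeated measurements at random points, Cai and Yuan (2011) obtained an additive rate over Sobolev classes. Yan and Yao (2023) extended this to general classes, up to logarithmic factors, for sub-exponential errors and subject effects independent of the design. Ziemann et al. (2024) made the mixing time a lower order term for weakly sub-Gaussian classes; their leading term contains a worst-case long-run variance, which can itself be of order $m$. Bickel and Herzberg (1979) studied designs that are robust against autocorrelation, for location and straight line regression.

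The random design results fix the error mechanism and then average over the design. They do not produce one fixed design that is good for all error laws. Once the order is fixed, the correlations, signs and scales of the errors can be matched to it and to the function class.

The aim of this work is to show that the additive law nevertheless holds for a fixed run order and the worst $m$-dependent errors. We assume only that the class is convex and bounded and that the centered errors have bounded moments of some order $p>2$. No logarithmic factor is lost (Theorem 3.1). The main tool is a new maximal inequality, Lemma 2.2. We also show that $m$-dependence cannot be weakened to $m$-END in this generality (Theorem 3.3), and we give an additive bound for (1.2) under $m$-END errors (Theorem 3.4).

Throughout, $n\ge2$ and $1\le m\le n$. Time is cut into $N=\lceil n/m\rceil$ blocks, and $b_j(\pi)=\lceil\pi(j)/m\rceil$ is the block of $z_j$. The Euclidean norm is $\|\cdot\|$, and $H$ and $I$ denote entropy and mutual information, with natural logarithms. The positive constants $C,c$ may change from line to line and depend at most on $p$, unless stated otherwise. Section 2 contains the lemmas, Section 3 the main results, and Section 4 their proofs.

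## 2. Some lemmas

The first lemma collects known facts. For (i) see Xu et al. (2018, Lemma 2.2), and for (ii) see Ledoux and Talagrand (1991, Theorem 6.20). Parts (iii) and (iv) follow from Boucheron et al. (2013, Theorem 6.12 and Section 4.9). Part (v) is the coupling lemma of Berbee (1979), applied successively.

LEMMA 2.1. *(i) If $X_1,\dots,X_n$ are centered and END with constant $M$, and $1<p\le2$, then $E|\sum X_i|^p\le C_{p,M}\sum E|X_i|^p$.*

*(ii) If $X_i$ are independent centered vectors in a finite dimensional space with norm $|\cdot|$, and $|X_i|\le a$, then $(E|\sum X_i|^3)^{1/3}\le C(E|\sum X_i|+a)$.*

*(iii) If $U_j$ are independent and $F$ is a maximum of finitely many sums $\sum_jf_j(U_j)$ with $0\le f_j\le1$, then $Ee^F\le e^{(e-1)EF}$.*

*(iv) For $X,Y$ with finitely many values, $I(X;Y)\ge Ef(X,Y)-\log Ee^{f(X',Y)}$, where $X'$ is a copy of $X$ independent of $Y$.*

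*(v) Let $X_i$ be random vectors. Suppose that, for every $i$, the joint law of $(X_1,\dots,X_{i-1})$ and $X_i$ is within total variation distance $\beta$ of the product of their laws. Then on an enlarged space there are independent $X_i^*$, distributed as $X_i$, with $P(X_i^*\ne X_i)\le\beta$.*

Let $s=(s_1,\dots,s_N)$ be uniform on $\{-1,1\}^N$. For a finite nonempty $T\subset\mathbb R^n$ and $\mathbf b\in\{1,\dots,N\}^n$, put
$$\Gamma(T,\mathbf b)=\max_{a\in[-1,1]^n}E_s\max_{t\in T}\sum_{j=1}^n\big(s_{b_j}a_jt_j-a_j^2t_j^2\big). \tag{2.1}$$
This is an offset Rademacher average in the sense of Liang et al. (2015), except that each block shares one sign and the multipliers $a_j$ are chosen after the blocks. For unfavorable blocks of size $m$ it can be of order $m\log|T|$. For random blocks, the next lemma replaces this product by the sum $m+\log|T|$, times a factor that is bounded when the squared radius of $T$ is of the order of that sum.

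LEMMA 2.2. *Let $\kappa\ge m$. Let $\mathcal T$ be a family of at most $(en/m)^\kappa$ subsets of $\mathbb R^n$, each consisting of at most $e^\kappa$ vectors of norm at most $B$. Put $\Gamma^*(\mathbf b)=\max_{T\in\mathcal T}\Gamma(T,\mathbf b)$. If $U_1,\dots,U_n$ are independent and uniform on $(0,n]$ and $b_j=\lceil U_j/m\rceil$, then*
$$E\Gamma^*(\mathbf b)\le C\kappa\log^3(e+B^2/\kappa),$$
*where $C$ is an absolute constant.*

The idea is that if $\Gamma^*$ were large, repeated draws of the maximizing vector would reveal many of the $U_j$, whereas each draw carries little information. Hiding data among independent decoys is a device used by Steinke and Zakynthinou (2020). The telescoping of normalized entropies in Step 3 follows the converse for priority encoding of Albanese et al. (1996).

*Proof.* A *selector* is a map $\tau$ from $\{-1,1\}^N$ into some $T\in\mathcal T$. For a selector put
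$$h_{jb}=E_s\,s_b\tau_j(s),\qquad v_j=E_s\,\tau_j(s)^2,\qquad \gamma_{jb}=\max_{|a|\le1}(ah_{jb}-a^2v_j).$$
Interchanging the maxima in (2.1) gives
$$\Gamma^*(\mathbf b)=\max_\tau\sum_j\gamma_{jb_j}. \tag{2.2}$$
Bessel's inequality and the definition of $\gamma_{jb}$ give
$$\sum_bh_{jb}^2\le v_j,\qquad\sum_jv_j\le B^2,\qquad0\le\gamma_{jb}\le1,\qquad|h_{jb}|\le\gamma_{jb}+v_j, \tag{2.3}$$
$$\gamma_{jb}\ge q>0\quad\Longrightarrow\quad v_j>0\ \text{ and }\ |h_{jb}|\ge\max\{q,2\sqrt{qv_j}\}. \tag{2.4}$$
From now on $\tau$ is a maximizer in (2.2), chosen as a function of $U=(U_j)$, and $Z_0\in\mathcal T$ is its target set.

Write $\bar\Gamma=E\Gamma^*(\mathbf b)$ and define
$$\rho=e^2+\frac{B^2+\bar\Gamma}{\kappa},\qquad\delta=\frac1{\log\rho},\qquad\Lambda=\Big\lceil\frac{13}\delta\Big\rceil,\qquad q_\ell=\Lambda^{-\ell},\qquad Q_\ell=\Big\lfloor\frac{nq_\ell}{4m}\Big\rfloor .$$
Then $\delta\le1/2$ and $\Lambda\ge26$. Let $L$ be the number of $\ell\ge1$ with $Q_\ell\ge2$. For $1\le\ell\le L$ put
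$$Z_\ell=\{(j,U_j):\gamma_{jb_j}\ge q_\ell\},\qquad D_\ell=E|Z_\ell|.$$
Since $nq_L<8\Lambda m$,
$$\bar\Gamma\le8\Lambda m+\Lambda\sum_{\ell=1}^Lq_\ell D_\ell. \tag{2.5}$$
To bound the last sum we may assume $L\ge1$. Note that $n\le8mQ_\ell/q_\ell$ for $1\le\ell\le L$.

Put $U_{j1}=U_j$. Let the *decoys* $U_{ji}$, $2\le i\le Q_1$, be further independent uniform variables on $(0,n]$. At level $\ell$, the *candidates* for $j$ are $U_{j1},\dots,U_{jQ_\ell}$. Let $\mathcal W_\ell$ be the $\sigma$-field generated by the unordered sets of candidates and by all $U_{ji}$ with $i>Q_\ell$. Then $\mathcal W_\ell$ increases with $\ell$. Given $\mathcal W_\ell$, the $U_j$ are independent and uniform on their candidate sets.

Let $s^1,s^2,\dots$ be independent copies of $s$, independent of all the $U_{ji}$. Put
$$O_J=(s^i,\tau(s^i))_{i\le J},\qquad\nu_\ell=\lceil24\log Q_\ell\rceil\le26\log Q_\ell,\qquad J_\ell=64\nu_\ell/q_\ell .$$
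For $1\le\ell<L$ we have $\Lambda Q_{\ell+1}\le Q_\ell\le2\Lambda Q_{\ell+1}$. Hence $\nu_\ell\le\frac{26}{24}(2+\log_2\Lambda)\nu_{\ell+1}\le\Lambda\nu_{\ell+1}$, and so $J_\ell\le J_{\ell+1}$.

*Step 1: the draws carry information about $Z_\ell$.* Fix $1\le\ell\le L$ and omit it from the notation. Divide the $J$ draws into $\nu$ groups of size $64/q$. Let $\hat h_{jb}$ be a median of the group means of $s^i_b\tau_j(s^i)$. Condition on $U$ and the decoys. By Chebyshev's inequality, a group mean differs from $h_{jb}$ by more than $\sqrt{qv_j}/4$ with probability at most $1/4$. By Hoeffding's inequality,
$$|\hat h_{jb}-h_{jb}|\le\sqrt{qv_j}/4 \tag{2.6}$$
then fails with probability at most $e^{-\nu/8}\le Q^{-3}$. Call $j$ *accurate* if (2.6) holds for the blocks of all its candidates. This fails with probability at most $Q^{-2}\le1/4$.

For each $j$, take the candidate $u$ that maximizes $|\hat h_{j,\lceil u/m\rceil}|$, choosing the smallest in case of a tie. Put $(j,u)$ in a set $\mathcal A$ if this maximum is at least $3q/4$. The set $\mathcal A$ is determined by $\mathcal W$ and $O_J$.

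Fix $U$ and suppose that $\gamma_{jb_j}\ge q$. By (2.3), at most $1/q$ blocks satisfy $|h_{jb}|\ge\sqrt{qv_j}$. Some decoy candidate for $j$ lies in such a block with probability at most $Qm/(nq)\le1/4$. Suppose that none does and that $j$ is accurate. Then every decoy candidate has $|\hat h|<\frac54\sqrt{qv_j}$, while (2.4) gives
$$|\hat h_{jb_j}|\ge\tfrac78|h_{jb_j}|\ge\max\{\tfrac78q,\tfrac74\sqrt{qv_j}\}.$$
So $(j,U_j)\in\mathcal A$ with conditional probability at least $1/2$, and
$$E|\mathcal A\cap Z|\ge D/2. \tag{2.7}$$

If $j$ appears in $\mathcal A$, at least one of the following holds.

- $v_j>q$. There are at most $B^2/q$ such $j$.
- $j$ is not accurate. The expected number of such $j$ is at most $n/Q^2\le8m/q$.
- $|h_{jb_j}|\ge q/2$. By (2.2) and (2.3), there are at most $2(\Gamma^*(\mathbf b)+B^2)/q$ such $j$.
- A decoy candidate lies in a block $b$ with $|h_{jb}|\ge q/2$. There are at most $4B^2/q^2$ such pairs $(j,b)$, and each is hit with probability at most $Qm/n\le q/4$.

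Thus $E|\mathcal A|\le(4B^2+2\bar\Gamma+8m)/q$. Since also $|\mathcal A|\le n\le8mQ/q$,
$$E|\mathcal A|\le8\kappa q^{-1}\min\{Q,\rho\}. \tag{2.8}$$

Apply Lemma 2.1(iv), conditionally on $\mathcal W$, with
$$f(Z,O_J)=\delta|\mathcal A\cap Z|\log Q-Q^{\delta-1}|\mathcal A|.$$
If $Z'$ is a conditionally independent copy of $Z$, then given $\mathcal W$ and $O_J$, the count $|\mathcal A\cap Z'|$ is at most a binomial variable with parameters $|\mathcal A|$ and $1/Q$. Hence $E[e^{f(Z',O_J)}\mid\mathcal W]\le1$. Using (2.7), (2.8), $\rho^\delta=e$ and $\delta\le1/2$, we obtain
$$I(Z_\ell;O_{J_\ell}\mid\mathcal W_\ell)\ge\frac\delta2D_\ell\log Q_\ell-\frac{8e\kappa}{q_\ell}\min\Big\{1,\sqrt{\rho/Q_\ell}\Big\}. \tag{2.9}$$

*Step 2: the previous level has small entropy.* Let $\ell\ge2$. Given $\mathcal W_\ell$, the set $Z_{\ell-1}$ is a subset of the $nQ_\ell$ candidate pairs. Its entropy is at most its cross-entropy with respect to the law that includes each pair independently with probability $Q_\ell^{-3}$. Therefore
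$$H(Z_{\ell-1}\mid\mathcal W_\ell)\le3D_{\ell-1}\log Q_\ell+\frac{2n}{Q_\ell^2}\le3D_{\ell-1}\log Q_\ell+\frac{16m}{q_\ell Q_\ell}. \tag{2.10}$$
For $\ell=1$ we have
$$H(Z_0\mid\mathcal W_1)\le\kappa\log(en/m)\le\kappa\log(8e\Lambda Q_1)\le\kappa J_1. \tag{2.11}$$

*Step 3: summation over the levels.* For a sub-$\sigma$-field $\mathcal F$ of $\sigma(U_{ji}:j,i)$, put
$$\varphi(\mathcal F,J)=J^{-1}H(O_J\mid\mathcal F)-N\log2 .$$
This is nonnegative, because the signs are independent of $\mathcal F$. It does not increase when $\mathcal F$ is enlarged. It is also nonincreasing in $J$: the draws are exchangeable given $\mathcal F$, so the increments of $J\mapsto H(O_J\mid\mathcal F)$ are nonincreasing.

Let $\mathcal F_0=\sigma(Z_0)$, $J_0=1$ and $\mathcal F_\ell=\mathcal W_\ell\vee\sigma(Z_\ell)$. Since $\tau(s^1)\in Z_0$, we have $\varphi(\mathcal F_0,J_0)\le\kappa$. Since $\mathcal F_{\ell-1}\subset\mathcal W_\ell\vee\sigma(Z_{\ell-1})$,
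$$\begin{aligned}\varphi(\mathcal F_{\ell-1},J_{\ell-1})-\varphi(\mathcal F_\ell,J_\ell)&\ge\frac{H(O_{J_\ell}\mid\mathcal W_\ell,Z_{\ell-1})-H(O_{J_\ell}\mid\mathcal W_\ell,Z_\ell)}{J_\ell}\\&\ge\frac{I(Z_\ell;O_{J_\ell}\mid\mathcal W_\ell)-H(Z_{\ell-1}\mid\mathcal W_\ell)}{J_\ell}.\end{aligned}$$
Sum over $\ell$ and insert (2.9)–(2.11). The $Q_\ell$ decrease geometrically, so the terms not involving any $D_\ell$ total at most $C\kappa\log\rho$. Hence
$$\kappa+C\kappa\log\rho\ge\frac1{64}\Big(\frac\delta{52}-\frac1{8\Lambda}\Big)\sum_{\ell=1}^Lq_\ell D_\ell\ge\frac{\delta}{64\cdot104}\sum_{\ell=1}^Lq_\ell D_\ell .$$
By (2.5), $\bar\Gamma\le C\kappa\log^3\rho$. With $x=\bar\Gamma/\kappa$ this gives
$$x\le C\log^3(e+B^2/\kappa)+C\log^3(e+x).$$
The last term is at most $x/2$ plus an absolute constant, and the lemma follows. □

We now pass from independent times to run orders.

LEMMA 2.3. *In the setting of Lemma 2.2, a uniformly distributed run order $\pi$ satisfies*
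$$P\big(\Gamma^*(\mathbf b(\pi))>C\kappa\log^3(e+B^2/\kappa)+ex\big)\le e^{-x},\qquad x>0.$$

*Proof.* Let $F$ be the set of $j$ for which $\lceil U_j\rceil$ differs from every other $\lceil U_i\rceil$. Choose $\pi$ uniformly among the permutations with $\pi(j)=\lceil U_j\rceil$ for $j\in F$. The law of $(F,\pi)$ is invariant under relabeling of the times, so $\pi$ is uniform and independent of $F$. Also $P(j\in F)=(1-1/n)^{n-1}\ge1/e$.

In (2.2), use a selector that is optimal for $\mathbf b(\pi)$ and drop the nonnegative terms with $j\notin F$. This gives $E[\Gamma^*(\mathbf b)\mid\pi]\ge\Gamma^*(\mathbf b(\pi))/e$. By Jensen's inequality and Lemma 2.1(iii),
$$E\exp\{\Gamma^*(\mathbf b(\pi))/e\}\le Ee^{\Gamma^*(\mathbf b)}\le e^{(e-1)\bar\Gamma}.$$
Markov's inequality and Lemma 2.2 finish the proof. □

The next lemma turns $\Gamma$ into a moment inequality that holds for all admissible error laws at once. Let $p\ge2$ and $l_0=\lceil\log_2n\rceil$. For real $y$, put $y^{[0]}=y\mathbf 1\{|y|\le1\}$, and $y^{[l]}=y\mathbf 1\{2^{l-1}<|y|\le2^l\}$ for $l\ge1$. For $t\in\mathbb R^n$ put
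$$t_j^{(l)}=t_j\mathbf 1\{|t_j|\le2^{-l(p-1)}\},\qquad S_t(Y)=\sum_{l=0}^{l_0}\sum_{j=1}^nt_j^{(l)}Y_j^{[l]}.$$
Thus $S_t(Y)$ is the sum $\langle t,Y\rangle$ with its large terms deleted. For a finite $T\subset\mathbb R^n$, let
$$T_l=\big\{\pm2^{lp/2}t^{(l)},\ \pm\tfrac14(2^{l(p-1)}t^{(l)})^2:\ t\in T\big\},$$
with squares taken coordinatewise. Then $|T_l|\le4|T|$. If the vectors of $T$ have norm at most $r$, those of $T_l$ have norm at most $2^{l(p-1)}r$.

LEMMA 2.4. *Fix $\pi$ and write $\mathbf b=\mathbf b(\pi)$. Suppose that $E|Y_j|^p\le2^p$ for all $j$. Suppose that the vectors $(Y_j:b_j=b)$ are independent for odd $b$, and also independent for even $b$. Let $r^2\ge m$, and let the vectors of $T$ have norm at most $r$. Then $\Delta=\max_{t\in T}|S_t(Y)-\langle t,EY\rangle|$ satisfies*
$$(E\Delta^3)^{1/3}\le C\sum_{l=0}^{l_0}2^{-l(p-2)/2}\big(r^2+\Gamma(T_l,\mathbf b)\big).$$

*Proof.* A deleted term $t_jY_j$ has absolute value at most $t_j^2(1+2|Y_j|)^p$ if $|Y_j|\le2^{l_0}$, and at most $|t_j|Y_j^2/n$ otherwise. Hence $|ES_t(Y)-\langle t,EY\rangle|\le Cr^2$.

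Fix $l$ and one parity of blocks. Put
$$\lambda=2^{-l(p-2)/2},\qquad u=2^{l(p-1)}t^{(l)},\qquad\Gamma=\Gamma(T_l,\mathbf b).$$
Let $\xi_j=2^{-l}Y_j^{[l]}$ if $b_j$ has the chosen parity, and $\xi_j=0$ otherwise. The corresponding part of $S_t(Y)$ is $\lambda^2\sum_ju_j\xi_j$. We have $|u_j|\le1$, $|\xi_j|\le1$ and $E\xi_j^2\le C2^{-lp}$, so $\sum_ju_j^2E\xi_j^2\le Cr^2/\lambda^2$.

Let $V=E\max_t\sum_ju_j^2\xi_j^2$. Symmetrize over the independent blocks. Then apply (2.1) conditionally on $Y$, with $a_j=\xi_j^2$ and the vectors $\pm u^2/4$. This gives
$$V\le\frac{Cr^2}{\lambda^2}+2E\max_t\Big|\sum_js_{b_j}u_j^2\xi_j^2\Big|\le\frac{Cr^2}{\lambda^2}+8\Gamma+\frac V2 .$$
Thus $\lambda^2V\le C(r^2+\Gamma)$.

Now let $X=\max_t|\sum_ju_j(\xi_j-E\xi_j)|$. The same two steps, with $a_j=\xi_j$ and the vectors $\pm\lambda u$, give
$$EX\le2\lambda^{-1}(\Gamma+\lambda^2V)\le C\lambda^{-1}(r^2+\Gamma).$$
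Each block contributes at most $2m\le2r^2$ in absolute value to the sum defining $X$. By Lemma 2.1(ii), $\lambda^2(EX^3)^{1/3}\le C\lambda(r^2+\Gamma)$. Summing over $l$ and the two parities proves the lemma. □

The last lemma is the standard local entropy argument for convex sets; compare Neykov (2023).

LEMMA 2.5. *Let $K\subset[-1,1]^n$ be convex. Let $R$ be the minimax risk on $K$, for the loss $\|\hat\theta-\theta\|^2/n$, under independent centered errors with $E|\varepsilon_i|^p\le1$. Put $r^2=9nR+m$, and let $\mathcal N$ be a maximal subset of $K$ with mutual distances greater than $r$. Then, for $\theta\in K$ and integers $i\ge0$,*
$$\#\{\theta'\in\mathcal N:\|\theta'-\theta\|\le4^ir\}\le e^{C(i+1)r^2}.$$
*In particular, $|\mathcal N|\le(en/m)^{Cr^2}$.*

*Proof.* Let $\mathcal M(x)$ be the largest number of points of $K$, with mutual distances greater than $x$, in a ball of radius $4x$ centered in $K$. Contracting toward the center shows that $\mathcal M(x)\le\mathcal M(r)$ for $x\ge r$.

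Choose $\sigma$ so that $N(0,\sigma^2)$ has $p$-th absolute moment one. If $\log\mathcal M(r)\ge16r^2/\sigma^2+2\log2$, Fano's inequality with these Gaussian errors gives $nR\ge r^2/8$, which is false. So $\log\mathcal M(r)\le Cr^2$.

By induction, the part of $K$ within $4^ir$ of $\theta$ is covered by $\mathcal M(r)^i$ balls of radius $r$ centered in $K$. Each contains at most $\mathcal M(r)$ points of $\mathcal N$. For the last claim, note that the diameter of $K$ is at most $2r\sqrt{n/m}$. □

## 3. Main results

We consider model (1.1) under the following hypotheses.

$(A_1)$ $g$ belongs to a nonempty convex class $\mathcal G$ of functions with values in $[-1,1]$.

$(A_2)$ $E\varepsilon_i=0$ and $E|\varepsilon_i|^p\le1$ for $1\le i\le n$.

For a fixed run order $\pi$ and $0\le\beta\le1$, define
$$R(\pi,m,\beta)=\inf_{\hat g}\ \sup_{g\in\mathcal G}\ \sup_{\varepsilon}\ \frac1n\sum_{j=1}^nE\big(\hat g(z_j)-g(z_j)\big)^2 .$$
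The infimum is over all estimators. The inner supremum is over all error laws satisfying $(A_2)$ and $\beta(m)\le\beta$. Write $R(\pi,m)=R(\pi,m,0)$. The risk under independent errors, $R_{\rm ind}=R(\pi,1)$, does not depend on $\pi$.

THEOREM 3.1. *Assume $(A_1)$ and $(A_2)$ with $p>2$, and let the design points be arbitrary.*

*(i) All but a proportion at most $\exp(-1-nR_{\rm ind})$ of the run orders satisfy, simultaneously for all $1\le m\le n$ and $0\le\beta\le1$,*
$$R(\pi,m,\beta)\le C\Big(R_{\rm ind}+\frac mn+\beta^{1-2/p}\Big). \tag{3.1}$$

*(ii) If $\mathcal G$ contains the constant functions with values in $[0,1]$, then*
$$c\Big(R_{\rm ind}+\frac mn\Big)\le\min_\pi R(\pi,m)\le C\Big(R_{\rm ind}+\frac mn\Big). \tag{3.2}$$
*The constants depend only on $p$.*

THEOREM 3.2. *Assume $(A_1)$ and $(A_2)$ with $p=2$. All but a proportion at most $\exp(-1-nR_{\rm ind})$ of the run orders satisfy, simultaneously for all $1\le m\le n$,*
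$$R(\pi,m)\le C(\log n)^9\Big(R_{\rm ind}+\frac mn\Big).$$

REMARK 3.1. In the setting of (3.2), the rate for independent errors can be retained exactly when $m=O(nR_{\rm ind})$. A good order can be drawn at random, without knowing $\mathcal G$ or $m$, and then kept fixed. The estimator in the proof uses $\mathcal G$, $p$ and $m$, and is not designed to be computationally efficient. We do not claim that the term in $\beta$, or the logarithmic factor for $p=2$, is optimal.

REMARK 3.2. The order matters. Let $z_j=j/n$, and let $\mathcal G$ consist of the 1-Lipschitz functions bounded by one. Then $R_{\rm ind}\asymp n^{-2/3}$, so (3.2) gives the rate $n^{-2/3}+m/n$. The order $\pi(j)=j$ has risk at least $c(m/n)^{2/3}$ for $n\ge8$.

To see this, form as many cells of $w=\lfloor(n/m)^{2/3}\rfloor$ consecutive full blocks as possible. Each has width $h=wm/n$. Let $\phi$ be the tent function of slope one on each cell. On each cell independently, let $g$ be $0$ or $\phi$ with equal probability. Take $\varepsilon_j=\zeta_{\lceil j/m\rceil}\phi(z_j)/h$, where the $\zeta_b$ are independent centered Gaussian variables with $p$-th absolute moment one. The two hypotheses on a cell have Kullback–Leibler divergence at most $Cwh^2\le C$. So the Bayes risk is at least $ch^2$.

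Independence of all $m$-separated subfamilies is sometimes also called $m$-dependence, for instance by Xu et al. (2018). The next theorem shows that this weaker property is not enough for Theorem 3.1. Hence neither is the $m$-END property.

THEOREM 3.3. *Let the design points be distinct and let $p\ge2$. For every $1\le m\le n$ there is a class $\mathcal G$ satisfying $(A_1)$, with*
$$R_{\rm ind}\le C\sqrt{\log(em)/m},$$
*that has the following property. For every run order there are symmetric $\pm1$-valued errors, with all $m$-separated subfamilies independent, under which every estimator has maximal risk at least $1/2$.*

In particular, if $m\to\infty$ and $m=o(n)$, then $R_{\rm ind}+m/n\to0$ for these classes. Yet no choice of run order and estimator is mean consistent uniformly over them under $m$-END errors.

For the weighted estimator (1.2), an additive bound does hold under $m$-END errors when $\sum_j|W_{nj}(x)|$ is bounded. This is condition $(H_3)$ of Xu et al. (2018).

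THEOREM 3.4. *Let $1<p\le2$. Fix $x$, write $w_j=W_{nj}(x)$, and put*
$$\Psi(\pi)=\sum_{b=1}^N\Big(\sum_{j:\,b_j(\pi)=b}|w_j|\Big)^p .$$
*For every $\pi$ and all $m$-END errors with constant $M$ that satisfy $(A_2)$,*
$$E|g_n(x)-Eg_n(x)|^p\le C_{p,M}\Psi(\pi). \tag{3.3}$$
*If the weights do not depend on $\pi$, the average of $\Psi(\pi)$ over all run orders is at most*
$$\sum_j|w_j|^p+\Big(\frac mn\Big)^{p-1}\Big(\sum_j|w_j|\Big)^p. \tag{3.4}$$

For the nearest neighbor estimator there is an explicit good order. Let $z_j=j/n$, and let $g_n(x)$ be the average of the responses at the $k$ design points nearest to $x$, with ties broken by index. Put $\alpha=(\sqrt5-1)/2$. Observe the $z_j$ in increasing order of the fractional parts $\{j\alpha\}$.

COROLLARY 3.1. *Let $g$ be continuous on $[0,1]$, with modulus of continuity $\omega_g$. Let the errors be $m$-END with constant $M$ and satisfy $(A_2)$ with $1<p\le2$. With the run order just described, for all $1\le k,m\le n$,*
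$$\sup_{x\in[0,1]}E|g_n(x)-g(x)|^p\le C_{p,M}\Big\{\omega_g(k/n)^p+k^{1-p}+(m/n)^{p-1}\Big\}.$$

For fixed $M$, uniform mean consistency therefore holds whenever $k\to\infty$, $k=o(n)$ and $m=o(n)$. With the order $\pi(j)=j$ one needs $m=o(k)$, because one independent random sign per block gives variance at least $(2+k/m)^{-1}$.

## 4. Proofs of the main results

*Proof of Theorem 3.1.* We carry out the proof of (i) for $p\ge2$, taking $\beta=0$ when $p=2$. The set $K=\{(g(z_j))_{j\le n}:g\in\mathcal G\}$ is convex. For each $m$, put $r^2=r_m^2=9nR_{\rm ind}+m$, and let $\mathcal N$ be the net of Lemma 2.5.

We use an estimator based on pairwise tests, as in Birgé (2006). For distinct $\theta,\theta'\in\mathcal N$, let
$$t=t(\theta,\theta')=\frac{r(\theta'-\theta)}{\|\theta'-\theta\|}.$$
Say that $\theta'$ *defeats* $\theta$ if $S_t(Y)\ge\langle t,(\theta+\theta')/2\rangle$. Since $S_{-t}=-S_t$, at least one point of each pair defeats the other. Let $d(\theta)$ be the largest distance from $\theta$ to a point that defeats it, or zero if there is none. Let $\hat\theta$ minimize $d$. Then
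$$\|\hat\theta-\theta\|\le\max\{d(\hat\theta),d(\theta)\}=d(\theta),\qquad\theta\in\mathcal N. \tag{4.1}$$

Next we select the run orders. For $\theta\in\mathcal N$ and $i\ge2$, let
$$T(\theta,i)=\{0\}\cup\{t(\theta,\theta'):\theta'\in\mathcal N,\ 0<\|\theta'-\theta\|\le2^{i+1}r\}.$$
By Lemma 2.5, the family $\{T(\theta,i)_l:\theta\in\mathcal N\}$ satisfies the hypotheses of Lemma 2.2 with $\kappa=Cir^2$ and $B=2^{l(p-1)}r$. Apply Lemma 2.3 with $x=(i+l+1)r^2$. Since
$$\sum_{m\ge1}\sum_{i\ge2}\sum_{l\ge0}e^{-(i+l+1)r_m^2}\le e^{-1-nR_{\rm ind}},$$
all but this proportion of the run orders satisfy
$$\Gamma\big(T(\theta,i)_l,\mathbf b(\pi)\big)\le Ci(l+1)^3r^2\qquad\text{for all }m,\ i,\ l\text{ and }\theta\in\mathcal N. \tag{4.2}$$
This condition involves neither the true function nor the error law. Fix a run order that satisfies it.

Now take any $m$, any $\theta^*\in K$, and any errors satisfying $(A_2)$ and $\beta(m)\le\beta$. Apply Lemma 2.1(v) separately to the odd and the even blocks. We obtain a vector $Y^*$ that satisfies the hypotheses of Lemma 2.4, with $EY^*=\theta^*$ and $P(Y_j^*\ne Y_j)\le\beta$. Define $\Xi\ge0$ by
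$$\Xi^2=\sum_j(|Y_j|+|Y_j^*|)^2\mathbf 1\{Y_j\ne Y_j^*\}.$$
Then $|S_t(Y)-S_t(Y^*)|\le r\Xi$ whenever $\|t\|\le r$. If $\beta=0$, then $\Xi=0$. If $p>2$, Hölder's inequality gives $E\Xi^2\le16n\beta^{1-2/p}$.

Choose $\theta_0\in\mathcal N$ with $\|\theta_0-\theta^*\|\le r$, and put
$$\Delta_i=\max_{t\in T(\theta_0,i)}|S_t(Y^*)-\langle t,\theta^*\rangle|,\qquad\Omega=\sum_{l=0}^{l_0}2^{-l(p-2)/2}(l+1)^3\ge1 .$$
By Lemma 2.4 and (4.2), $(E\Delta_i^3)^{1/3}\le Ci\Omega r^2$.

Suppose that $d=d(\theta_0)>4(r+\Xi)$. Let $\theta'$ be a point at distance $d$ that defeats $\theta_0$. With $t=t(\theta_0,\theta')$,
$$S_t(Y^*)-\langle t,\theta^*\rangle\ge rd/2-r^2-r\Xi\ge rd/4 .$$
So $\Delta_i\ge2^{i-2}r^2$ for the index $i\ge2$ with $2^ir<d\le2^{i+1}r$. By Markov's inequality with exponent $9/4$,
$$\begin{aligned}Ed(\theta_0)^2&\le32r^2+32E\Xi^2+\sum_{i\ge2}4^{i+1}r^2P(\Delta_i\ge2^{i-2}r^2)\\&\le32r^2+32E\Xi^2+Cr^2\sum_{i\ge2}4^i(i\Omega2^{-i})^{9/4}.\end{aligned}$$
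The series converges, and (4.1) gives
$$E\|\hat\theta-\theta^*\|^2\le C\big(\Omega^{9/4}r^2+E\Xi^2\big). \tag{4.3}$$
For $p>2$, $\Omega$ is bounded in terms of $p$ alone. This proves (3.1).

It remains to prove the lower bound in (ii). Independent errors are $m$-dependent, so $R(\pi,m)\ge R_{\rm ind}$. Next let $\varepsilon_i=\zeta_{\lceil i/m\rceil}$, with $\zeta_b$ as in Remark 3.2, and let $g\equiv\mu\in\{0,N^{-1/2}\}$. These errors are $m$-dependent. For every order, the data amount to $N$ independent Gaussian observations of $\mu$. Averaging $\hat g$ over the design points gives an estimator of $\mu$ with no larger loss. Le Cam's two-point bound now yields $R(\pi,m)\ge c/N\ge cm/(2n)$. □

*Proof of Theorem 3.2.* For $p=2$ we have $\Omega\le C(\log n)^4$. Use (4.3) with $\Xi=0$. □

*Proof of Theorem 3.3.* We use the classical construction of variables with limited independence from linear codes; see Alon et al. (1986). Put $d=\lfloor N\log_2(em)\rfloor+1$. Since $\sum_{i<N}\binom ni\le(em)^N<2^d$, we can choose $u_1,\dots,u_n\in\mathbb F_2^d$ successively so that none is a sum of fewer than $N$ earlier ones, including the empty sum. Any $N$ of these vectors are linearly independent.

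For $y\in\mathbb F_2^d$ let $\xi(y)=((-1)^{u_j\cdot y})_{j\le n}$. If $X$ is uniform on $\mathbb F_2^d$, any $N$ coordinates of $\xi(X)$ are independent symmetric signs. Regard each $\xi(y)$ as a function that vanishes off the design points, and let $\mathcal G$ be the convex hull of these functions.

Under independent errors we may take $\pi$ to be the identity. The least squares estimator satisfies
$$\|\hat\theta-\theta\|^2\le2\langle\varepsilon,\hat\theta-\theta\rangle\le4\max_y|\langle\varepsilon,\xi(y)\rangle|.$$
By symmetrization and the maximal inequality for sub-Gaussian variables, the right side has expectation at most $C\sqrt d\,E\|\varepsilon\|\le C\sqrt{dn}$. Hence $R_{\rm ind}\le C\sqrt{d/n}\le C\sqrt{\log(em)/m}$.

Given $\pi$, let $X'$ be an independent copy of $X$, and set $\varepsilon_{\pi(j)}=\xi_j(X')$. An $m$-separated subfamily has at most $N$ members, so it is independent. Give the regression vector the prior $\theta=\xi(X)$. Then $Y=\xi(X)+\xi(X')$, and $E[\theta\mid Y]=Y/2$ by symmetry. The Bayes risk is therefore
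$$\frac1{4n}E\|\xi(X)-\xi(X')\|^2=\frac12 .\qquad\square$$

*Proof of Theorem 3.4.* Split the sum by the sign of $w_j$ and the parity of $b_j(\pi)$. It suffices to prove (3.3) for nonnegative weights carried by blocks of one parity.

Let $B_b$ be the total weight of block $b$. In each block with $B_b>0$, choose an index $j_b$ with probabilities $w_j/B_b$, independently of the errors. Then $\sum_jw_j\varepsilon_{\pi(j)}$ is the conditional expectation of $\sum_bB_b\varepsilon_{\pi(j_b)}$ given the errors. For every choice of the indices, the times $\pi(j_b)$ are $m$-separated, so the summands are END with constant $M$. Jensen's inequality and Lemma 2.1(i) give (3.3).

Since $0<p-1\le1$,
$$\Psi(\pi)\le\sum_j|w_j|^p+\sum_j|w_j|\Big(\sum_{i\ne j}|w_i|\mathbf 1\{b_i(\pi)=b_j(\pi)\}\Big)^{p-1}.$$
Under a uniform run order, two given indices share a block with probability at most $(m-1)/(n-1)\le m/n$. Another application of Jensen's inequality gives (3.4). □

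*Proof of Corollary 3.1.* We use two classical properties of $\alpha$. First, $i\alpha$ is at distance at least $1/(3i)$ from the integers for every $i\ge1$. Second, consecutive Fibonacci numbers $F'<F$ are coprime and satisfy $|\alpha-F'/F|<F^{-2}$.

Choose such an $F$ with $n/2<F\le n$. Modulo one, every multiple of $1/F$ lies within $1/F$ of some $\{j\alpha\}$ with $j\le F$. Hence the gaps between the points $\{j\alpha\}$, $j\le n$, are at most $3/F\le6/n$. The fractional parts belonging to one time block therefore lie in an interval of length $6m/n$.

The $k$ neighbors of $x$ have consecutive indices, so their fractional parts are at least $1/(3k)$ apart. A block thus contains at most $1+18km/n$ of them. Since the weights sum to one,
$$\Psi(\pi)\le(1/k+18m/n)^{p-1}.$$
All $k$ neighbors lie within $k/n$ of $x$, so $|Eg_n(x)-g(x)|\le\omega_g(k/n)$. The result follows from (3.3). □

## REFERENCES

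[1] A. ALBANESE, J. BLÖMER, J. EDMONDS, M. LUBY, M. SUDAN, *Priority encoding transmission*, IEEE Transactions on Information Theory **42**, 1737–1744, 1996.

[2] N. ALON, L. BABAI, A. ITAI, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, Journal of Algorithms **7**, 567–583, 1986.

[3] H. C. P. BERBEE, *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112, Amsterdam, 1979.

[4] P. J. BICKEL, A. M. HERZBERG, *Robustness of design against autocorrelation in time I*, The Annals of Statistics **7**, 77–95, 1979.

[5] L. BIRGÉ, *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **42**, 273–325, 2006.

[6] S. BOUCHERON, G. LUGOSI, P. MASSART, *Concentration Inequalities*, Oxford University Press, 2013.

[7] T. T. CAI, M. YUAN, *Optimal estimation of the mean function based on discretely sampled functional data: phase transition*, The Annals of Statistics **39**, 2330–2355, 2011.

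[8] S. CSÖRGŐ, J. MIELNICZUK, *Random-design regression under long-range dependent errors*, Bernoulli **5**, 209–224, 1999.

[9] A. A. GEORGIEV, *Consistent nonparametric multiple regression: the fixed design case*, Journal of Multivariate Analysis **25**, 100–110, 1988.

[10] P. HALL, J. D. HART, *Nonparametric regression with long-range dependence*, Stochastic Processes and their Applications **36**, 339–351, 1990.

[11] M. LEDOUX, M. TALAGRAND, *Probability in Banach Spaces*, Springer, 1991.

[12] T. LIANG, A. RAKHLIN, K. SRIDHARAN, *Learning with square loss: localization through offset Rademacher complexity*, Conference on Learning Theory, 2015.

[13] L. LIU, *Precise large deviations for dependent random variables with heavy tails*, Statistics and Probability Letters **79**, 1290–1298, 2009.

[14] M. NEYKOV, *On the minimax rate of the Gaussian sequence model under bounded convex constraints*, IEEE Transactions on Information Theory **69**, 1244–1260, 2023.

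[15] T. STEINKE, L. ZAKYNTHINOU, *Reasoning about generalization via conditional mutual information*, Conference on Learning Theory, 2020.

[16] X. J. WANG, Y. WU, S. H. HU, *Exponential probability inequality for m-END random variables and its applications*, Metrika **79**, 127–147, 2016.

[17] W. XU, Y. WU, R. ZHANG, H. JIANG, X. WANG, *The mean consistency of the weighted estimator in the fixed design regression models based on m-END errors*, Journal of Mathematical Inequalities **12**, 765–775, 2018.

[18] S. YAN, F. YAO, *Nonparametric regression for repeated measurements with deep neural networks*, arXiv:2302.13908, 2023.

[19] Y. YANG, *Nonparametric regression with dependent errors*, Bernoulli **7**, 633–655, 2001.

[20] I. ZIEMANN, S. TU, G. J. PAPPAS, N. MATNI, *Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss*, arXiv:2402.05928, 2024.
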